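\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Th}{\widehat{T}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

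\title{The limits of lifting for nonlinear models\\ with Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far convex lifting can be pushed in the single-index model $y_i=f(\ab_i^T\x_0)$ with Gaussian regressors. The Lasso fits the first Hermite term of $f$, and Thrampoulidis \& Rawat (2017) fit the second by lifting to matrices. We show that fitting the $p$-th term by lifting to tensors costs $\omega^p$ measurements rather than $\omega^2$, where $\omega$ is the Gaussian width of the signal set. For odd $p$ this holds for every convex regularizer, tractable or not. For the atomic norm and $p\ge3$ we find the exact limit of the estimator: lifted least squares turns into a one-dimensional Huber regression. Its best threshold is $m=\omega^p/\E|\E[H_p(\ab^T\x_0)\mid y]|$, and one bit per measurement attains it. For even $p$, positivity and a shift of the data remove the barrier. At $p=2$, the same mechanism shows that the sparse rate of Thrampoulidis \& Rawat is tight under their moment assumptions, and that their unstructured rate $\sqrt{n/m}$ must be replaced by $n/\sqrt m$.
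\end{abstract}

\section{Introduction}

Let $\x_0$ be an unknown member of a known set $\Kc$ of unit vectors in $\R^n$. We observe
\begin{equation}\label{eq:model}
y_i=f_i(\ab_i^T\x_0),\qquad i=1,\dots,m,
\end{equation}
where the $\ab_i\sim\mathcal N(0,\mathbf I)$ are independent and the $f_i$ are independent copies of a possibly random link $f$, independent of the $\ab_i$. We write $(\ab,\gamma,y)$ for a generic copy of $(\ab_i,\ab_i^T\x_0,y_i)$ and assume $\E y^2<\infty$. The main example is the set $\Sigma_k$ of $k$-sparse unit vectors. The case $k=n$ describes signals with no structure.

\subsection{Prior art}

Let $H_p$ be the monic Hermite polynomial of degree $p$, and let $\mu_p=\E[yH_p(\gamma)]/p!$. Least squares estimates $\mu_1\x_0$ \cite{Bri}. The generalized Lasso does so from about $\omega^2$ measurements \cite{PV}, where $\omega$ is a Gaussian width. For $\Sigma_k$ one has $\omega^2\asymp k\log(en/k)$.

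When $\mu_1=0$, Thrampoulidis and Rawat \cite{TR} estimate $\mu_2\x_0\x_0^T$ by a variant of PhaseLift \cite{CSV}:
\begin{equation}\label{eq:TR}
\min_{X\in\Cc}\ \sum_{i=1}^m\big(y_i-\inp{\ab_i\ab_i^T-\mathbf I}{X}\big)^2 .
\end{equation}
Here $\Cc$ imposes $X\succeq0$, $\tr X\le\mu_2$ and, for sparse signals, a bound on the entrywise $\ell_1$ norm. Let $\tau^2$ be the second moment of $y-\mu_2H_2(\gamma)$. They state Frobenius error bounds with leading terms $\tau k\log(n/k)/\sqrt m$ for sparse signals and $\tau\sqrt{n/m}$ in general. They also suggest using more of the Hermite expansion, and designing a preprocessing of the measurements.

\medskip\noindent\textbf{What if one lifts further?}
Let $\mathbf H_p(\ab)$ be the symmetric tensor with $\inp{\mathbf H_p(\ab)}{\x^{\otimes p}}=H_p(\ab^T\x)$ for all unit $\x$. For a symmetric tensor $T$ of order $p$, set
\[
F_T(\ab)=\inp{\mathbf H_p(\ab)}{T},\qquad \Ac(T)=(F_T(\ab_i))_{i\le m},\qquad X_0=\x_0^{\otimes p}.
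\]
The population loss $\E(y-F_T(\ab))^2$ is minimized at $\mu_pX_0$. The order-$p$ version of the method is therefore
\begin{equation}\label{eq:lift}
\Th\in\arg\min_T\ \frac1{2m}\|\y-\Ac(T)\|_2^2+\lambda\Rc(T),
\end{equation}
with a convex regularizer $\Rc$. For $p\ge3$ the natural regularizer is hard to compute \cite{FL}. One might hope that this is the only obstacle, and that a sufficiently tight $\Rc$ needs only about $\omega^2$ measurements.

\subsection{Our contribution}

We show that there is also a statistical obstacle. For each sample $j$ there is a legitimate signal $\x_j\in\Kc$ with $\ab_j^T\x_j\approx\omega$. Its lift $\x_j^{\otimes p}$ changes the $j$-th lifted measurement by about $\omega^p$, and a typical other one by $O(1)$. A convex regularizer that accepts all signals must accept mixtures of these lifts. It therefore lets the program correct individual residuals at a price of $\omega^{-p}$ per unit. This has four consequences.

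\begin{enumerate}
\item \emph{Second order} (Theorem~\ref{thm:two}). The sparse rate of \cite{TR} is attained, even if the $\ell_1$ ball is replaced by the convex hull of the lifted signals. The unstructured rate is false as stated.
\item \emph{Every convex regularizer} (Theorem~\ref{thm:all}). For odd $p$, every convex $\Rc$ needs $m\gtrsim\omega^p$. For even $p$, so does every symmetric $\Rc$, including every norm. For sparse signals this is $m\gtrsim(k\log(en/k))^{p/2}$.
\item \emph{The exact threshold} (Theorem~\ref{thm:exact} and Corollary~\ref{cor:thr}). For $p\ge3$ and the atomic norm, we determine the limit of \eqref{eq:lift} when $m/\omega^p$ converges. Optimizing over $\lambda$ and over preprocessing gives the sharp threshold
\[
m_*=\frac{\omega^p}{\E\big|\E[H_p(\gamma)\mid y]\big|}.
\]
For example, $m_*\approx0.662\,n^{3/2}$ when $p=3$, $k=n$ and $y=H_3(\gamma)$.
\item \emph{Parity matters} (Theorem~\ref{thm:even}). For even $p$ and bounded links, a positivity constraint and a shift of the data reduce the requirement to $m\gtrsim\omega^2$.
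\end{enumerate}

\begin{remark}[Scope]
As in \cite{TR}, success means that $\Th$ is close to a multiple of $X_0$ in Frobenius norm. We do not claim that no further processing of $\Th$ can find $\x_0$ below the threshold. Our positive results are statistical and make no claim about running time.
\end{remark}

\subsection{Relevant literature and outlook}

At $p=2$, the lower bounds of \cite{LV,OJFEH} concern exact recovery and come from the looseness of the $\ell_1$ relaxation. Theorem~\ref{thm:two} concerns the error rate and applies to the tightest relaxation. For phase retrieval with heavy-tailed noise, Huang, Li and Needell \cite{HLN} obtain the rate $\sqrt{n/m}$ with a Huber loss. Theorem~\ref{thm:two} shows that the square loss cannot do this under a variance bound.

For measurements $\inp{\ab_i^{\otimes p}}{T}$, K{\i}z{\i}lda\u{g} \cite{Kiz} shows that rank minimization needs $O(n)$ samples at bounded rank, while unregularized least squares needs order $n^p$. He leaves convex relaxations open. We treat the Hermite form of these measurements. Damian et al.\ \cite{DPLB} use the functions $\E[H_j(\gamma)\mid y]$ to define the generative exponent of a link. When it equals $p$, they prove lower bounds of about $n^{p/2}$ for statistical queries and low-degree polynomials, although about $n$ samples suffice in principle. Our exponent agrees with theirs, but our bounds put no restriction on computation.

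The closest result in spirit is due to Ardeshir, Hsu and Sanford \cite{AHS}. They show that minimum-norm ReLU interpolation needs nearly $n^2$ samples to learn parities, because averages of many ridge functions fit the data more cheaply than the target. It is also known that single samples contribute a term $n^{p/2}/m$ to the spectral error of empirical tensors \cite{ACS,THZ}. I know of no earlier result for higher-order lifts that covers all convex regularizers or gives a sharp threshold.

Several ideas in the proofs are borrowed. The separation of a few large coordinates from a bounded part follows \cite{ALPT}. Our interpolation statements are analogues of the quotient property \cite{Woj}. The equivalence of $\ell_1$-penalized corrections with the Huber loss is classical \cite{SO}. Theorem~\ref{thm:even} is related to the use of negative weights in spectral methods \cite{MM}. We leave open the best threshold for lifts that mix several orders.

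\medskip\noindent\textbf{Notation.}
The order $p\ge2$ is fixed, $\mu=\mu_p$, and $\g\sim\mathcal N(0,\mathbf I_n)$. Positive constants $c,C$ depend at most on $p$ unless stated otherwise. Limits are as $n\to\infty$, and limits of random quantities are in probability.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:main} states the results. Section~\ref{sec:tech} derives the exact limit from three lemmas. The appendices contain the remaining proofs.

\section{Lower bounds for lifted programs}\label{sec:main}

\subsection{An example: Sparse recovery at second order}

Let $p=2$, $1\le k\le n$ and $s=k\log(en/k)$. Suppose $\x_0$ has $k$ entries equal to $\pm1/\sqrt k$. For $\mu,\tau>0$, consider the link
\begin{equation}\label{eq:link}
f(\gamma)=\mu(\gamma^2-1)+\xi,\qquad \Pro(\xi=\tau\sqrt m)=\Pro(\xi=-\tau\sqrt m)=\frac1{2m},
\end{equation}
with $\xi=0$ otherwise. The bounds of \cite{TR} depend on the link through $\mu$, $\tau$ and two further parameters. These are $\upsilon^2=\E\gamma^2\xi^2=\tau^2$ and $\chi^2=\E(\gamma^2-1)^2\xi^2=2\tau^2$. None of them depends on $m$.

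\begin{theorem}[Second order]\label{thm:two}
Let $\Cc$ be a closed convex set with
\[
\{\mu\x\x^T:\x\in\Sigma_k\}\subset\Cc\subset\{X\succeq0:\ \tr X\le\mu,\ \|X\|_1\le\mu k\}.
\]
If $s\ge C$ and $m\ge s^2$, then with probability at least $1/10$ every solution $\widehat X$ of \eqref{eq:TR} for the link \eqref{eq:link} satisfies
\[
\|\widehat X-\mu X_0\|_F\ge c\min\Big\{\mu,\ \frac{\tau k\log(en/k)}{\sqrt m}\Big\}.
\]
\end{theorem}

The largest allowed $\Cc$ is the feasible set of \cite[Thm.~2.1]{TR}. Thus the rate in that theorem cannot be improved in terms of its parameters, including the power of the logarithm.

For $k=n$ the $\ell_1$ constraint follows from the other two. Taking $m=n^2$ and $\mu=\tau=1$ gives an error of constant order, whereas \cite[Thm.~2.2]{TR} asserts $O(n^{-1/2})$ with probability $0.99$. The gap is in Appendix A.2 of \cite{TR}. For the noise vector $\boldsymbol\eta$, the term $n\,\E\|\boldsymbol\eta\|_\infty/\sqrt m$ is bounded there by a multiple of $\tau\sqrt n$, but a second moment gives only $\tau n$. With this correction their argument yields the leading term $\tau n/\sqrt m$, which Theorem~\ref{thm:two} matches.

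\subsection{General result}

\subsubsection{Geometric parameters}

From now on $\Kc=-\Kc$ is a compact set of unit vectors. Its Gaussian width is $\omega=\E\max_{\x\in\Kc}\g^T\x$, and $\x(\g)$ denotes a measurable choice of maximizer. The tightest norm for the lifted signals is the atomic norm \cite{CRPW}
\[
\|T\|_\Kc=\min\Big\{\sum_j|c_j|:\ T=\sum_jc_j\x_j^{\otimes p},\ \x_j\in\Kc\Big\}.
\]
It is infinite if no such representation exists. It dominates $\|T\|_F$, and for the sphere it is the symmetric nuclear norm. Exact constants require a condition on $\Kc$.

\begin{definition}[Spread sets]
A sequence of pairs $(\Kc,\x_0)$ with $\x_0\in\Kc$ is \emph{spread} if $\omega\to\infty$ and the following hold.
\begin{enumerate}
\item[(S1)] For each fixed $t\in\R$, $\ \E\max_{\x\in\Kc}(\g+t\omega\x_0)^T\x\le(\sqrt{1+t^2}+o(1))\,\omega$.
\item[(S2)] $\E\inp{\x(\g)}{\x(\g')}^2\to0$, where $\g'$ is an independent copy of $\g$.
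\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:spread}
For any $1\le k=k(n)\le n$ and any $\x_0\in\Sigma_k$, the sequence $(\Sigma_k,\x_0)$ is spread.
\end{lemma}

Recall that $\omega^2\sim n$ for $k=n$, and $\omega^2\sim2k\log(n/k)$ for $k=o(n)$.

\subsubsection{Model parameters}

For $\theta>0$, the normalized Huber loss is
\begin{equation}\label{eq:huber}
\ell_\theta(v)=\min_{s\in\R}\Big\{\frac{(v-s)^2}{2\theta}+|s|\Big\}=\begin{cases}v^2/(2\theta),&|v|\le\theta,\\ |v|-\theta/2,&|v|>\theta.\end{cases}
\end{equation}
We set $\ell_0(v)=|v|$. Each $\ell_\theta$ is convex and $1$-Lipschitz, and $|\ell_\theta-\ell_{\theta'}|\le|\theta-\theta'|/2$. Given $\alpha>0$, define
\[
J_\theta(t)=\alpha\,\E\ell_\theta\big(y-tH_p(\gamma)\big)+|t|,\qquad \zeta(y)=\E[H_p(\gamma)\mid y],\qquad \alpha_*=\frac1{\E|\zeta(y)|}.
\]

\subsubsection{Main results}

The first result holds in every dimension. The regularizer may depend on $\Kc$, $m$ and the link, but not on the data or on $\x_0$.

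\begin{theorem}[Every convex regularizer]\label{thm:all}
Let $\Kc$ be finite, with $\omega\ge C$ and $\omega\ge\kappa\sqrt{\log|\Kc|}$ for some $\kappa\in(0,1]$. Let $\Rc$ be convex and lower semicontinuous, with values in $\R\cup\{+\infty\}$. Assume that $p$ is odd, or that $\Rc(-T)=\Rc(T)$ for all $T$. If $\mu>0$ and
\[
m\le c\,\omega^p\,\mu/\|y\|_{L^2},
\]
then there is $\x_0\in\Kc$ for which the following holds with probability at least $0.9$. Some tensor $T'$ satisfies
\[
\Ac(T')=\y,\qquad \inp{T'}{X_0}\le0,\qquad \Rc(T')\le\inf\{\Rc(T):\|T-\mu X_0\|_F\le c\kappa^p\mu\}.
\]
\end{theorem}

So $T'$ is at least as good as every accurate estimate, both in fit and in regularizer. If \eqref{eq:lift} has an accurate solution, then $T'$ is also a solution. This remains true for any data-dependent $\lambda$, for constrained forms of the program, and for any loss minimized by a perfect fit.

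For sparse signals, take the $k$-sparse vectors with entries $\pm1/\sqrt k$. Both $\omega^2$ and $\log|\Kc|$ are of order $k\log(en/k)$, so $\kappa$ is an absolute constant. More generally, by Sudakov's inequality the theorem applies to any symmetric $\epsilon$-separated set with $\kappa\asymp\epsilon$.

\begin{theorem}[Exact limit]\label{thm:exact}
Let $p\ge3$, fix the link, and let $(\Kc,\x_0)$ be spread. Suppose $m/\omega^p\to\alpha\in(0,\infty)$. Let $\Th$ be any solution of \eqref{eq:lift} with $\Rc=\|\cdot\|_\Kc$ and parameter $\lambda_n>0$, where $\lambda_n\to\lambda\in[0,\infty)$. Put $\theta=\alpha\lambda$.
\begin{enumerate}
\item[(a)] The distance from $\inp{\Th}{X_0}$ to $\arg\min J_\theta$ tends to zero.
\item[(b)] If $t_*$ minimizes $J_\theta$ and $\Pro(|y-t_*H_p(\gamma)|<\theta)>0$, then
\[
\|\Th-t_*X_0\|_F\to0.
\]
\end{enumerate}
\end{theorem}

When $t_*\ne0$ in (b), the leading left singular vector of the $n\times n^{p-1}$ unfolding of $\Th$ recovers $\pm\x_0$ with vanishing error.

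For fixed $\lambda>0$ and $\alpha\to\infty$, the function $J_{\alpha\lambda}$ converges to $\E(y-tH_p(\gamma))^2/(2\lambda)+|t|$. Hence $t_*\to\sign(\mu)(|\mu|-\lambda/p!)_+$, and the condition in (b) holds for large $\alpha$. The order $\omega^p$ in Theorem~\ref{thm:all} is therefore sharp for sparse and unstructured signals.

\begin{corollary}[Sharp threshold]\label{cor:thr}
In the setting of Theorem~\ref{thm:exact}, let $\Th_\lambda$ be any solution after each $y_i$ is replaced by $h(y_i)$.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_*$, then $\sup_{\lambda>0}|\inp{\Th_\lambda}{X_0}|\to0$ for every fixed $h$ with $\E h(y)^2<\infty$.
\item[(b)] If $\alpha>\alpha_*$, take $h=\sign\zeta$, with $\sign0=1$, and any $\lambda\in(1/\alpha,1/\alpha_*)$. Then $\|\Th_\lambda-t_*X_0\|_F\to0$ for some $t_*>0$.
\end{enumerate}
\end{corollary}

If $y=H_p(\gamma)$ and $\lambda_n\to0$, then $J_0(t)=(\alpha/\alpha_*)|1-t|+|t|$. The limiting overlap jumps from $0$ to $1$ at $\alpha_*=1/\E|H_p(\gamma)|$. For $p=3$, we have $\E|H_3(\gamma)|=\sqrt{2/\pi}\,(1+4e^{-3/2})\approx1.510$.

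The last result shows that the parity assumption in Theorem~\ref{thm:all} cannot be dropped. For even $p$, let $h_p=-\min_uH_p(u)>0$.

\begin{theorem}[Even orders]\label{thm:even}
Let $p$ be even, $\x_0\in\Kc$, $|y|\le M$ and $0<\mu\le R$. Let $\Th$ minimize
\[
\sum_{i=1}^m\big(y_i-M-Rh_p-F_T(\ab_i)\big)^2\quad\text{over}\quad \conv\big(\{0\}\cup\{R\x^{\otimes p}:\x\in\Kc\}\big).
\]
For every $\epsilon>0$ there is $C'=C'(p,M,R,\epsilon)$ such that, if $m\ge C'(1+\omega^2)$, then $\|\Th-\mu X_0\|_F\le\epsilon$ with probability at least $0.99$.
\end{theorem}

\section{Technical results and proofs}\label{sec:tech}

We use three standard facts about Hermite tensors. The first is orthogonality \cite{Jan}:
\begin{equation}\label{eq:orth}
\E F_T=0,\qquad \E F_TF_U=p!\inp TU,\qquad \E[F_T(\ab)\mid\gamma,y]=\inp T{X_0}H_p(\gamma).
\end{equation}
The second is hypercontractivity \cite{Jan}: $\|F_T\|_{L^q}\le(q-1)^{p/2}\|F_T\|_{L^2}$ for $q\ge2$. The third is the Carbery--Wright inequality \cite{CW}: $\Pro(|F_T|\le\delta\|F_T\|_{L^2})\le C\delta^{1/p}$ for $T\neq0$. Their constants do not depend on $n$.

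\subsection{The price of correcting residuals}

Let $L$ exceed the largest zero of $H_p$. Write $H_p=\phi_L+\psi_L$, where $\phi_L(u)$ is $H_p$ evaluated at the projection of $u$ onto $[-L,L]$. The function $\phi_L$ is bounded and Lipschitz. Since the zeros of $H_p$ are real and symmetric,
\begin{equation}\label{eq:psi}
|\psi_L(u)|\le|u|^p\,\mathbf 1\{|u|>L\},\qquad\text{and }\psi_L\ge0\text{ for even }p.
\end{equation}

The next two lemmas assume the setting of Theorem~\ref{thm:exact}. The first says that any vector can be fitted exactly at the price $\alpha/m$ per unit of $\ell_1$ norm.

\begin{lemma}[Interpolation]\label{lem:interp}
For every $\epsilon>0$, with probability tending to one, every $\z\in\R^m$ equals $\Ac(T_\z)$ for some $T_\z$ with
\[
\|T_\z\|_\Kc\le\alpha\|\z\|_1/m+\epsilon\|\z\|_2/\sqrt m.
\]
\end{lemma}

The second says that the large coordinates of an atom cannot beat this price. Moreover, an atom loses this ability as it aligns with $\x_0$.

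\begin{lemma}[Large coordinates]\label{lem:peaks}
For every $\epsilon>0$ and all sufficiently large fixed $L$, with probability tending to one,
\[
\frac1m\sum_{i=1}^m|\psi_L(\ab_i^T\x)|\le\frac{1-|\inp\x{\x_0}|^p}{\alpha}+\epsilon\qquad\text{for all }\x\in\Kc.
\]
\end{lemma}

The bounded part concentrates once $m\gg\omega^2$. Let $\mathcal Q$ be the class of functions $Q(\ab)=\sum_jc_j\phi_L(\ab^T\x_j)$ with $\x_j\in\Kc$ and $\sum_j|c_j|\le R$.

\begin{lemma}[Bounded part]\label{lem:ulln}
If $\Lambda(y,z)$ is $1$-Lipschitz in $z$, then for a constant $C_L$ depending only on $p$ and $L$,
\[
\E\sup_{Q\in\mathcal Q}\Big|\frac1m\sum_{i=1}^m\Lambda(y_i,Q(\ab_i))-\E\Lambda(y,Q(\ab))\Big|\le\frac{C_LR(1+\omega)+\|\Lambda(y,0)\|_{L^2}}{\sqrt m}.
\]
\end{lemma}

\subsection{Reduction to Huber regression}

Define
\[
\Phi_\theta(T)=\alpha\,\E\ell_\theta(y-F_T(\ab))+|\inp T{X_0}|,
\]
where the expectation is over a fresh sample. Jensen's inequality and \eqref{eq:orth} give
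\begin{equation}\label{eq:jensen}
\Phi_\theta(T)\ge J_\theta(\inp T{X_0}).
\end{equation}

\begin{proposition}\label{prop:key}
In the setting of Theorem~\ref{thm:exact}, fix $\bar\lambda<\infty$ and $\delta>0$. With probability tending to one, for all $\lambda\in(0,\bar\lambda]$, every solution of \eqref{eq:lift} satisfies $\Phi_{\alpha\lambda}(\Th)\le\min J_{\alpha\lambda}+\delta$.
\end{proposition}

\begin{proof}
Put $\theta=\alpha\lambda$. After division by $\lambda$, the objective is
\[
P(T)=\frac\alpha m\sum_{i=1}^m\frac{(y_i-F_T(\ab_i))^2}{2\theta}+\|T\|_\Kc .
\]
Let $R=\alpha\E|y|+1$. Lemma~\ref{lem:interp} with $\z=\y$ shows that $\|\Th\|_\Kc\le R$ for all $\lambda$, with probability tending to one. All minimizers of $J_\theta$ lie in $[-R,R]$, because $J_\theta(0)<R$.

\emph{Upper bound.} For $|t|\le R$, put $v_i=y_i-tH_p(\gamma_i)$. Let $z_i$ attain the minimum in \eqref{eq:huber} for $v_i$, so that $|z_i|\le|v_i|$. Lemma~\ref{lem:interp} gives
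\[
P(tX_0+T_\z)\le|t|+\frac\alpha m\sum_i\ell_\theta(v_i)+o(1)=J_\theta(t)+o(1).
\]
Both error terms are uniform over $(t,\theta)\in[-R,R]\times(0,\alpha\bar\lambda]$. For the first, $\|\z\|_2/\sqrt m$ is uniformly bounded in probability. For the second, apply the law of large numbers on a finite grid and use the Lipschitz bounds in $t$ and $\theta$. Hence $P(\Th)\le\min J_\theta+o(1)$.

\emph{Lower bound.} Fix $\epsilon>0$. Choose $L$ so that Lemma~\ref{lem:peaks} holds and $\E|\psi_L(\gamma)|\le\epsilon$. Write $T=\sum_jc_j\x_j^{\otimes p}$ with $\sum_j|c_j|=\|T\|_\Kc\le R$. Split $F_T=Q+S$, where $Q(\ab)=\sum_jc_j\phi_L(\ab^T\x_j)$. Since $|\inp T{X_0}|\le\sum_j|c_j||\inp{\x_j}{\x_0}|^p$, Lemma~\ref{lem:peaks} gives
\[
\frac\alpha m\sum_i|S(\ab_i)|\le\|T\|_\Kc-|\inp T{X_0}|+\alpha R\epsilon .
\]
By \eqref{eq:huber}, $(y-Q-S)^2/(2\theta)\ge\ell_\theta(y-Q)-|S|$. Therefore
\[
P(T)\ge\frac\alpha m\sum_i\ell_\theta(y_i-Q(\ab_i))+|\inp T{X_0}|-\alpha R\epsilon .
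\]
As $p\ge3$, we have $\omega/\sqrt m\to0$. Lemma~\ref{lem:ulln} and a finite grid in $\theta$ let us replace the average by its expectation, with a uniform error $o(1)$. Finally, $\E|S(\ab)|\le R\epsilon$, so
\[
P(T)\ge\Phi_\theta(T)-2\alpha R\epsilon-o(1).
\]
Take $T=\Th$, choose $\epsilon$ small, and combine the two bounds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:thr}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:key} and uniform continuity in $\theta$ give $\Phi_\theta(\Th)\le\min J_\theta+o(1)$. The function $J_\theta$ is continuous, coercive and independent of $n$. Part (a) now follows from \eqref{eq:jensen}.

For (b), note that $\theta>0$. For a fixed tensor $T$, put $t=\inp T{X_0}$, $v=y-t_*H_p(\gamma)$ and $\Delta=F_{T-t_*X_0}(\ab)$. Let
\[
D=\ell_\theta(v-\Delta)-\ell_\theta(v)+\ell_\theta'(v)\Delta\ge0 .
\]
By \eqref{eq:orth},
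\[
\Phi_\theta(T)-J_\theta(t_*)=\alpha\E D+\Big\{|t|-|t_*|-(t-t_*)\,\alpha\E[\ell'_\theta(v)H_p(\gamma)]\Big\}.
\]
The term in braces is nonnegative, because optimality of $t_*$ makes $\alpha\E[\ell_\theta'(v)H_p(\gamma)]$ a subgradient of $|\cdot|$ at $t_*$.

Choose $b>0$ with $q:=\Pro(|v|\le\theta-b)>0$. On this event, $D\ge\min\{\Delta^2,b^2\}/(2\theta)$. By Carbery--Wright there is $\delta=\delta(p,q)>0$ such that $|\Delta|\ge\delta\|T-t_*X_0\|_F$ with probability at least $1-q/2$. Thus
\[
\Phi_\theta(T)-\min J_\theta\ge\frac{\alpha q}{4\theta}\min\big\{\delta^2\|T-t_*X_0\|_F^2,\ b^2\big\}.
\]
Taking $T=\Th$ proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
Define $J_\theta$ with $h(y)$ in place of $y$. For $\theta>0$, convexity and $|\ell_\theta'|\le1$ give
\[
J_\theta(t)-J_\theta(0)\ge|t|-\alpha t\,\E[\ell_\theta'(h(y))\zeta(y)]\ge(1-\alpha/\alpha_*)|t|.
\]
Together with Proposition~\ref{prop:key} and \eqref{eq:jensen}, this proves (a) uniformly over $\lambda\le\bar\lambda$. For $\lambda>\bar\lambda$, comparison with $T=0$ gives $\|\Th_\lambda\|_\Kc\le\sum_ih(y_i)^2/(2m\bar\lambda)$. Let $\bar\lambda\to\infty$.

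In (b) we have $\theta=\alpha\lambda>1=|h|$. The right derivative of $J_\theta$ at zero is then $1-1/(\lambda\alpha_*)<0$, so any minimizer $t_*$ is positive. Since $H_p$ has a real zero, $|t_*H_p(\gamma)|<\theta-1$ with positive probability. Theorem~\ref{thm:exact}(b) applies.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:main}}

We repeatedly use Gaussian concentration: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. We also use that the $j$-sparse unit vectors in $\R^d$ have width of order $\sqrt{j\log(ed/j)}$.

\subsection{Proof of Theorem~\ref{thm:two}}

With probability $\frac12(1-1/m)^{m-1}\ge1/(2e)$, exactly one $\xi_i$ is nonzero and it is positive. Condition on such a noise vector, and relabel so that $\xi_1=M:=\tau\sqrt m$. The regressors remain independent Gaussians. In terms of $V=X-\mu X_0$, the loss is $\mathcal L(V)=\|M\mathbf e_1-\Ac(V)\|_2^2$.

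\emph{Small errors gain little.} The matrix $X_0$ has $k^2$ nonzero entries and $\|X_0\|_1=k$. So the $\ell_1$ constraint implies $\|V\|_1\le2k\|V\|_F$ for every feasible $V$. The entries of $W=\ab_1\ab_1^T-\mathbf I$ satisfy $\Pro(|W_{ij}|>t)\le Ce^{-t/2}$. Let $W'$ be the entrywise soft thresholding of $W$ at level $u=4\log(en/k)$. Then $\E\|W'\|_F^2\le Cn^2e^{-u/2}\le Ck^2$. With probability at least $0.9$, every feasible $V$ therefore obeys
\[
\inp WV\le\|W'\|_F\|V\|_F+u\|V\|_1\le Cs\|V\|_F .
\]
Consequently
\begin{equation}\label{eq:small}
\mathcal L(V)\ge M^2-CMs\|V\|_F .
\end{equation}

\emph{One atom gains more.} Let $\x_1$ maximize $\ab_1^T\x$ over $\Sigma_k$, and put $V_1=\x_1\x_1^T-X_0$. By convexity, $\sigma V_1$ is feasible for $0\le\sigma\le\mu$. Since $s\ge C$, Gaussian concentration shows that
\[
\Ac(V_1)_1=(\ab_1^T\x_1)^2-(\ab_1^T\x_0)^2\in[cs,Cs]
\]
with probability at least $0.9$. By independence and \eqref{eq:orth}, $\E\sum_{i\ge2}\Ac(V_1)_i^2\le4m$. This sum is thus at most $40m$ with probability at least $0.9$. Using $m\ge s^2$, we get
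\[
\mathcal L(\sigma V_1)\le M^2-2c\sigma Ms+C\sigma^2m .
\]
For $\sigma=\min\{\mu,cMs/(Cm)\}$ the right side is at most $M^2-c\sigma Ms$. Comparing with \eqref{eq:small}, every minimizer has $\|V\|_F\ge c'\sigma$. All these events hold together with probability at least $0.7/(2e)>1/10$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $N=|\Kc|$ and $\delta=c_1\kappa^p\le1/3$, where $c_1$ is a small constant. For $U\in\{\pm\x^{\otimes p}:\x\in\Kc\}$, let $T_U$ minimize $\Rc$ on the closed Frobenius ball of radius $\delta\mu$ about $\mu U$. Write $T_U=\mu(U+\delta E_U)$ with $\|E_U\|_F\le1$. These tensors are deterministic.

Choose $\x_0\in\Kc$ to maximize $\Rc(T_{\x^{\otimes p}})$. Under either assumption of the theorem, $\Rc(T_U)\le\Rc(T_{X_0})$ for all $U$. By convexity, $\Rc\le\Rc(T_{X_0})$ on $\mathcal T:=\conv\{T_U\}$. It remains to find $T'\in\mathcal T$ with $\Ac(T')=\y$ and $\inp{T'}{X_0}\le0$.

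Put $\x_j=\x(\ab_j)$. For $\sigma=\pm1$, define
\[
G^\sigma_{ij}=\frac\sigma\mu\,\Ac\big(T_{\sigma\x_j^{\otimes p}}\big)_i=H_p(\ab_i^T\x_j)+\sigma\delta F_{E_{\sigma\x_j^{\otimes p}}}(\ab_i).
\]
Note that $\sqrt{p!}\,\mu\le\|y\|_{L^2}$, so $m\le c\omega^p$.

\emph{Diagonal entries.} Except with probability $e^{-\omega^2/8}$, we have $\ab_j^T\x_j\ge\omega/2$. As $\omega\ge C$, this gives $H_p(\ab_j^T\x_j)\ge2^{-p-1}\omega^p$. Hypercontractivity with $q=2\log N$, Markov's inequality and a union bound give
\[
\max_U|F_{E_U}(\ab_j)|\le e\sqrt{p!}\,(2\log N)^{p/2}\le C\omega^p/\kappa^p
\]
except with probability $2/N$. Since $\omega\le\sqrt{2\log N}$, we have $2/N\le2e^{-\omega^2/2}$. For small $c_1$, it follows that
\[
G^\sigma_{jj}\ge b:=2^{-p-2}\omega^p\qquad\text{for all }j,\sigma,
\]
except with probability $3me^{-\omega^2/8}\le0.02$.

\emph{Other entries.} For $i\ne j$, the vector $\x_j$ is independent of $\ab_i$. Hence $\E(G^\sigma_{ij})^2\le p!(1+\delta)^2\le2p!$. With probability at least $0.96$,
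\[
\sum_\sigma\sum_{i\ne j}(G_{ij}^\sigma)^2\le100\,p!\,m^2\le b^2/4 .
\]

\emph{The image of $\mathcal T$ contains a ball.} Given $\rb\ne0$, put $\sigma_j=\sign r_j$ and $T=\sum_j(|r_j|/\|\rb\|_1)T_{\sigma_j\x_j^{\otimes p}}\in\mathcal T$. On the two events above,
\[
\inp\rb{\Ac(T)}=\frac\mu{\|\rb\|_1}\sum_{i,j}r_ir_jG_{ij}^{\sigma_j}\ge\frac{\mu b\|\rb\|_2^2}{2\|\rb\|_1}\ge\frac{\mu b}{2\sqrt m}\|\rb\|_2 .
\]
By separation, the compact convex set $\Ac(\mathcal T)$ contains the centered Euclidean ball of radius $\mu b/(2\sqrt m)$.

\emph{Conclusion.} Let $\z=3\y-2\Ac(T_{-X_0})$. Then $\E\|\z\|_2^2\le36m\|y\|_{L^2}^2$. With probability at least $0.96$,
\[
\|\z\|_2\le30\sqrt m\,\|y\|_{L^2}\le\frac{\mu b}{2\sqrt m},
\]
where the last step uses the assumption on $m$. So $\z=\Ac(T'')$ for some $T''\in\mathcal T$. The tensor $T'=(T''+2T_{-X_0})/3$ lies in $\mathcal T$ and satisfies $\Ac(T')=\y$. Also,
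\[
\inp{T'}{X_0}\le\tfrac\mu3\big((1+\delta)-2(1-\delta)\big)\le0 .
\]
The failure probabilities sum to at most $0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:even}}

Put $y'=y-M-Rh_p\le-Rh_p$. Write a feasible tensor as $T=\sum_jc_j\x_j^{\otimes p}$ with $c_j\ge0$ and $\sum_jc_j\le R$. Let $Q(\ab)=\sum_jc_j\phi_L(\ab^T\x_j)$. Since $\phi_L\ge-h_p$ and $\psi_L\ge0$, we have $y'\le Q\le F_T$. Hence, at every sample,
\[
(y'-F_T)^2\ge(y'-Q)^2 .
\]

We have $\|F_T-Q\|_{L^2}\le R\|\psi_L(\gamma)\|_{L^2}$, and $\|y'-F_T\|_{L^2}$ is bounded in terms of $p,M,R$. We can therefore choose $L=L(p,M,R,\epsilon)$ so that
\[
\E(y'-Q)^2\ge\E(y'-F_T)^2-\epsilon^2/3
\]
for all feasible $T$.

Both $y'$ and $Q$ are bounded, and the square loss is Lipschitz on their range. Apply Lemma~\ref{lem:ulln} to a rescaled Lipschitz extension of this loss. For large $C'$, with probability at least $0.995$, every feasible $T$ has mean empirical loss at least $\E(y'-F_T)^2-2\epsilon^2/3$. By Chebyshev's inequality, with probability at least $0.995$, the feasible point $\mu X_0$ has mean empirical loss at most $\E(y'-F_{\mu X_0})^2+\epsilon^2/3$. Finally, \eqref{eq:orth} gives
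\[
\E(y'-F_T)^2-\E(y'-F_{\mu X_0})^2=p!\,\|T-\mu X_0\|_F^2 .
\]
Taking $T=\Th$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Let $N(\vb)=\max_{\x\in\Sigma_k}\vb^T\x$. Then $\omega\ge\E\|\g\|_\infty\to\infty$. The quantity $\|\vb\|_2^2-N(\vb)^2$ is the sum of the $n-k$ smallest $v_i^2$, so it is nondecreasing in each $|v_i|$. For fixed $\ub$, the variables $|g_i+u_i|$ are independent, and each stochastically dominates $|g_i|$. Therefore
\[
\E\big[\|\g+\ub\|_2^2-N(\g+\ub)^2\big]\ge\E\big[\|\g\|_2^2-N(\g)^2\big].
\]
Since $N$ is $1$-Lipschitz, $\operatorname{Var}N(\g)\le1$. It follows that $\E N(\g+\ub)^2\le\omega^2+1+\|\ub\|_2^2$. Taking $\ub=t\omega\x_0$ gives (S1).

The law of $\x(\g)$ is invariant under signed permutations. Thus $\E\,\x(\g)\x(\g)^T=\mathbf I/n$, and the expectation in (S2) equals $1/n$. \qed

\section{Proofs for Section~\ref{sec:tech}}

\subsection{Proof of Lemma~\ref{lem:interp}}

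Let $\x_j=\x(\ab_j)$ and $G_{ij}=H_p(\ab_i^T\x_j)$. Since $m$ is polynomial in $\omega$, concentration and a union bound give $\max_j|G_{jj}/\omega^p-1|\to0$.

Let $O$ be $G$ with its diagonal set to zero. Then
\[
\E\tr\big((OO^T)^2\big)=\sum_{\{i,i'\}\cap\{j,j'\}=\emptyset}\E[G_{ij}G_{ij'}G_{i'j}G_{i'j'}].
\]
If all four indices are distinct, conditioning on $\ab_j,\ab_{j'}$ and using \eqref{eq:orth} shows that the term equals $(p!)^2\E\inp{\x_1}{\x_2}^{2p}$. This tends to zero by (S2). There are at most $2m^3$ other terms, each at most $\E H_p(\gamma)^4$ by H\"older's inequality. So $\E\|O\|_2^4=o(m^4)$. As $m\asymp\omega^p$, we conclude that $\|G/\omega^p-\mathbf I\|_2\to0$.

Put $\mathbf c=G^{-1}\z$ and $T_\z=\sum_jc_j\x_j^{\otimes p}$. Then $\Ac(T_\z)=\z$ and $\|\omega^p\mathbf c-\z\|_2\le o(1)\|\z\|_2$, uniformly in $\z$. Hence
\[
\|T_\z\|_\Kc\le\|\mathbf c\|_1\le\omega^{-p}\big(\|\z\|_1+o(1)\sqrt m\,\|\z\|_2\big).
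\]
The claim follows from $m/\omega^p\to\alpha$ and $\|\z\|_1\le\sqrt m\|\z\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:peaks}}

Let $A$ be the matrix with rows $\ab_i^T$, and let $B_j$ be the set of $j$-sparse unit vectors in $\R^m$. For $t\in\R$, define
\[
Z_{j,t}=\max_{\bb\in B_j,\ \x\in\Kc}\big\{\bb^TA\x+t\omega\inp{\x_0}\x\big\}.
\]
The Sudakov--Fernique inequality \cite[Thm.~2.2.3]{AT} states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum. For unit vectors,
\[
\|\bb\x^T-\bb'\x'^T\|_F^2\le\|\bb-\bb'\|_2^2+\|\x-\x'\|_2^2 .
\]
We may therefore replace $\bb^TA\x$ by $\g^T\x+\g'^T\bb$, with an independent $\g'\sim\mathcal N(0,\mathbf I_m)$. This gives
\begin{equation}\label{eq:SF}
\E Z_{j,t}\le\E\max_{\x\in\Kc}(\g+t\omega\x_0)^T\x+C\sqrt{j\log(em/j)} .
\end{equation}
Each $Z_{j,t}$ is $1$-Lipschitz in $A$.

For $\x\in\Kc$, let $u_1\ge u_2\ge\cdots$ be the ordered values of $|\ab_i^T\x|$, and let $\rho=\inp\x{\x_0}$. By \eqref{eq:psi}, it suffices to bound $\sum_ju_j^p\mathbf 1\{u_j>L\}$. Let $j_0$ be a large fixed integer.

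\emph{Indices $j>j_0$.} Apply \eqref{eq:SF} with $t=0$. Except with probability $me^{-\omega^2/2}\to0$, for all $\x$ and $j$,
\[
u_j\le\frac{Z_{j,0}}{\sqrt j}\le\frac{2\omega}{\sqrt j}+C\sqrt{\log(em/j)} .
\]
Since $\omega^2=o(m)$, for large $n$ the inequality $u_j>L$ forces $j\le\delta_Lm$, where $\delta_L=e^{1-L^2/(4C^2)}$. Therefore
\[
\frac1m\sum_{j>j_0}u_j^p\mathbf 1\{u_j>L\}\le C\,\frac{\omega^p}m\sum_{j>j_0}j^{-p/2}+C\int_0^{\delta_L}\log^{p/2}(e/s)\,ds .
\]
The series converges because $p\ge3$. So the right side is at most $\epsilon/2$ when $j_0$ and $L$ are large.

\emph{Indices $j\le j_0$.} For $|\rho|\le1$ we have $\inf_t\{\sqrt{1+t^2}-t\rho\}=\sqrt{1-\rho^2}$. Fix $\eta>0$. By compactness of $[-1,1]$, a single finite set of values of $t$ attains this infimum to within $\eta$ for every $\rho$.

For each such $t$, combine \eqref{eq:SF}, (S1), $\log m=o(\omega^2)$ and concentration. With probability tending to one, $Z_{j_0,t}\le(\sqrt{1+t^2}+\eta)\omega$ for all of them. Hence, uniformly in $\x$,
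\[
\Big(\sum_{j\le j_0}u_j^2\Big)^{1/2}=\max_{\bb\in B_{j_0}}\bb^TA\x\le\big(\sqrt{1-\rho^2}+2\eta\big)\omega .
\]
The $\ell_p$ norm is at most the $\ell_2$ norm, and $(1-\rho^2)^{p/2}\le1-\rho^2\le1-|\rho|^p$. For small $\eta$ and large $n$, these indices therefore contribute at most $(1-|\rho|^p)/\alpha+\epsilon/2$ to the average. \qed

\subsection{Proof of Lemma~\ref{lem:ulln}}

The term $\Lambda(y,0)$ contributes at most $\|\Lambda(y,0)\|_{L^2}/\sqrt m$. For the remainder, we use symmetrization and the contraction principle \cite[Thm.~4.12]{LT}. The latter states that applying $1$-Lipschitz maps that fix zero to the coordinates increases $\E\sup_{\z}|\sum_i\varepsilon_iz_i|$ by at most a factor of two, where the $\varepsilon_i$ are independent signs. The remainder is thus at most
\[
\frac4m\E\sup_{Q\in\mathcal Q}\Big|\sum_i\varepsilon_iQ(\ab_i)\Big|\le\frac{4R}m\E\max_{\x\in\Kc}\Big|\sum_i\varepsilon_i\phi_L(\ab_i^T\x)\Big| .
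\]
Subtract $\phi_L(0)$ and apply contraction again. Since $\sum_i\varepsilon_i\ab_i$ has the law of $\sqrt m\,\g$, the last expectation is at most $\sqrt m\,\big(|\phi_L(0)|+2\operatorname{Lip}(\phi_L)\,\omega\big)$. \qed

\end{document}
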